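\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\renewenvironment{proof}{{\bfseries Proof:}}{\hfill\rule{2mm}{2mm}\medbreak}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE \bf An Approximate Max-Flow Min-Cut Theorem for Global Identifiability of Well-Connected Reciprocal Multiport Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generic identifiability under partial excitation and measurement for multiport networks. In these networks, known subsystems with full generic transfer matrices are joined by scalar links, and each unknown transfer function has two ports of its own. We assume that links are reciprocal, meaning equally numerous in both directions, and that the connectivity to excitations and measurements is at least $\lambda=\Theta(\log^6 n)$, where $n$ is the number of signals. The interconnection pattern is otherwise arbitrary.

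For any two regions, compare the number of unknown transfer functions from the first to the second with the product of the number of excitations and links entering the first and the number of measurements and links leaving the second. We prove that the network is generically globally identifiable if this ratio never exceeds $\lambda^{-2}$. For separable networks, and when each unknown transfer function returns to the subsystem it leaves, it is necessary that the ratio never exceed $1$. In these two cases, cuts therefore characterize identifiability up to a polylogarithmic factor. Without reciprocity, a factor of order $n^{1/5}$ does not suffice.
\end{abstract}

\section{INTRODUCTION}

When all nodes of a dynamical network are excited, or all are measured, generic identifiability is decided by counting disjoint paths, or equivalently by looking at cuts. This paper asks how much of that picture survives when only a few nodes are excited and only a few are measured.

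\subsection{Problem Statement}

Consider $n$ scalar node signals governed by
\begin{equation}\label{eq:model}
w(t)=G(q)w(t)+Br(t),\qquad y(t)=Cw(t).
\end{equation}
The matrices $B$ and $C$ select the sets $\mathcal B$ and $\mathcal C$ of excited and measured nodes. The entry $G_{ij}$ is carried by an edge from $j$ to $i$ in a known directed graph. We write $G=G^\bullet+G^\circ$, where $G^\bullet$ is known and $G^\circ$ is supported on a set $\mathcal E^\circ$ of $m_\circ\ge1$ unknown edges. The data are $F(G)=CT(G)B$, with $T(G)=(I-G)^{-1}$. We look for conditions on the graph under which $F(G)$ determines $G^\circ$.

\subsection{State of the Art}

Generic identifiability under full excitation or full measurement is characterized by vertex-disjoint paths \cite{HGB,Weerts}. When both are partial, there are results for particular topologies \cite{BGH}, sufficient conditions for a single module \cite{Shi}, and necessary conditions based on ranks and paths \cite{Cheng}.

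Legat and Hendrickx reduced local identifiability to the generic rank of a matrix $K$ \cite{LH20}, and derived necessary conditions and sufficient conditions from assignations of the unknown edges to excitations and measurements \cite{LH21}. In \cite{LH23} they introduced separable networks, for which local and global identifiability agree. They characterized these by the existence of a nonzero signed count of path collections, and left open whether this criterion can be checked efficiently. For general networks the rank test does not settle the matter: Hansson \cite{Hansson} has shown that generic local identifiability does not imply generic global identifiability.

Networks of subsystems with several ports have been studied through algebraic conditions \cite{Zhou,vW}. The matrix $K$ also appears, for two generic dense factors, in the theory of tensor codes and matrix completion \cite{BDGGL}, where the natural counting condition is known not to be sufficient \cite{HPYW}.

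In this paper we show that counting is nevertheless close to sufficient in reciprocal networks. For sets $R,R'$ of subsystems, let $b(R)$ count the excitations and links entering $R$, let $c(R')$ count the measurements and links leaving $R'$, and let $m(R,R')$ count the unknown edges from $R$ to $R'$. Our main result, Theorem \ref{thm:main}, concerns reciprocal multiport networks of connectivity at least $\lambda=\Theta(\log^6n)$. It states that
\begin{equation}\label{eq:slack}
m(R,R')\le b(R)\,c(R')/\lambda^2\quad\text{for all }R,R'
\end{equation}
implies generic \emph{global} identifiability, even when the unknown edges lie in feedback loops. If the network is separable, or if each unknown edge returns to the subsystem it leaves, the \emph{cut condition}
\begin{equation}\label{eq:cut}
m(R,R')\le b(R)\,c(R')\quad\text{for all }R,R'
\end{equation}
is necessary. To our knowledge, no necessary and sufficient graph conditions this close to each other were known for such general interconnection patterns under partial excitation and measurement.

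The proof finds one value of $G$ at which the unknown edges can be read off the data, and then shows that this value controls almost all others. The first step relies on tools from network routing: R\"acke's hierarchical decomposition \cite{Racke,BKR}, Karger's edge sampling \cite{Karger}, and the cut-matching game of Khandekar, Rao and Vazirani \cite{KRV}. Combining the last two in highly connected graphs is an idea of Rao and Zhou \cite{RZ}. The second step adapts two ideas from tensor decomposition: compound-matrix conditions \cite{DDL} and the comparison of tangent spaces \cite{CO}.

\subsection{Framework}

\noindent\textbf{Assumptions:} As in \cite{LH20,LH23}, we work at one frequency and do not exploit noise. The entries of $G$ on the edges are independent complex numbers, with $I-G$ invertible. Unlike \cite{LH23}, we do not require $m_\circ=|\mathcal B||\mathcal C|$.

\smallskip
\noindent\textbf{Genericity:} A property is generic if it holds outside a proper algebraic subset of the values of all edges, known and unknown. Such a subset has measure zero, also among real matrices or those of spectral radius below one. A matrix that depends rationally on $G$ and has full column rank at one point has full column rank generically.

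\smallskip
In summary, the main theorem concerns:
\begin{itemize}
\item multiport networks with reciprocal links;
\item connectivity at least polylogarithmic in $n$;
\item generic global identifiability of all unknown edges.
\end{itemize}
Throughout, $\ell=\lceil\log_2n\rceil$ and all implied constants are absolute. We have not optimized the powers of $\ell$.

\section{IDENTIFIABILITY}

\begin{definition}
A network is \emph{globally identifiable} at $G$ if $G$ is the only matrix $\tilde G$ supported on the graph with $\tilde G^\bullet=G^\bullet$ and $F(\tilde G)=F(G)$. It is \emph{locally identifiable} at $G$ if this holds among matrices $\tilde G$ close to $G$.
\end{definition}

\smallskip
Let $u_j$ be row $j$ of $T(G)B$ and let $v_i$ be column $i$ of $CT(G)$. Then
\begin{equation}\label{eq:der}
\partial F/\partial G_{ij}=v_iu_j.
\end{equation}
For an unknown edge $\alpha$ from $x_\alpha$ to $y_\alpha$, write $G_\alpha$ for its value, $u_\alpha=u_{x_\alpha}$ and $v_\alpha=v_{y_\alpha}$. The matrix $K$ of \cite{LH20} represents the linear map
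\begin{equation}\label{eq:M}
\omega\in\mathbb C^{\mathcal E^\circ}\ \longmapsto\ M_G(\omega)=\sum_{\alpha}\omega_\alpha v_\alpha u_\alpha .
\end{equation}

\begin{theorem}\label{thm:LH}
(\cite{LH20}, as stated in \cite{LH23}) If $K$ has generic rank $m_\circ$, the network is generically locally identifiable. Otherwise it is generically not locally identifiable.
\end{theorem}

\section{MULTIPORT NETWORKS}

We now describe the class of networks under study. It is a subclass of \eqref{eq:model}, whose nodes are the signals exchanged by subsystems.

\smallskip
\begin{definition}
A \emph{multiport network} has a set $\mathcal V$ of subsystems and four kinds of nodes:
\begin{itemize}
\item \emph{links}, each an output of one subsystem and an input of another;
\item excited nodes, each an input of one subsystem;
\item measured nodes, each an output of one subsystem;
\item for each unknown edge $\alpha$, two nodes used by no other unknown edge: $x_\alpha$, an output of a subsystem $t(\alpha)$, and $y_\alpha$, an input of a subsystem $h(\alpha)$.
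\end{itemize}
The known edges go from every input to every output of the same subsystem.
\end{definition}

\smallskip
The network is \emph{separable} if $\mathcal V$ splits into two parts with no link between them, the first containing all excitations and all $t(\alpha)$, the second all measurements and all $h(\alpha)$. It is then separable in the sense of \cite{LH23}. It has \emph{internal unknowns} if $t(\alpha)=h(\alpha)$ for all $\alpha$.

For $R,R'\subseteq\mathcal V$, define:
\begin{itemize}
\item $b(R)$, the number of links from $\mathcal V\setminus R$ to $R$ plus the number of excited inputs of $R$;
\item $c(R')$, the number of links from $R'$ to $\mathcal V\setminus R'$ plus the number of measured outputs of $R'$;
\item $m(R,R')$, the number of $\alpha$ with $t(\alpha)\in R$ and $h(\alpha)\in R'$.
\end{itemize}
By Menger's theorem, the minimum of $b$ over the supersets of $R$ is the largest number of vertex-disjoint paths of known edges from $\mathcal B$ to the inputs of $R$. The same holds for $c$ and paths to $\mathcal C$. Since $m$ is monotone, \eqref{eq:slack} and \eqref{eq:cut} can equally be read as conditions on disjoint paths.

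Let $\mathcal V_B$ be the set of subsystems that can be reached from an excitation along links, and $\mathcal V_C$ the set of those from which a measurement can be reached along links.

\smallskip
\begin{definition}
A multiport network is \emph{reciprocal} if, for any two subsystems, there are as many links in one direction as in the other. It is \emph{$\lambda$-connected} if $b(R)\ge\lambda$ for all nonempty $R\subseteq\mathcal V_B$ and $c(R')\ge\lambda$ for all nonempty $R'\subseteq\mathcal V_C$.
\end{definition}

\smallskip
Reciprocity concerns the graph only. No symmetry is imposed on the transfer functions.

\subsection{The Cut Condition}

The following count is of the same kind as the necessary conditions in \cite{Cheng,LH21}.

\smallskip
\begin{proposition}\label{prop:nec}
Consider a multiport network that is separable or has internal unknowns. Generically, the columns of $K$ counted by $m(R,R')$ have rank at most $b(R)c(R')$. Hence \eqref{eq:cut} is necessary for generic local identifiability.
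\end{proposition}

\smallskip
\begin{proof}
In the separable case, intersect $R$ with the first part and $R'$ with the second. This preserves $m(R,R')$ and does not increase $b(R)$ or $c(R')$. In both cases we may thus assume that no unknown edge enters $R$ from outside or leaves $R'$.

For generic $G$, the equations of the subsystems in $R$ and of the unknown edges starting there can be solved for the outputs of $R$. These outputs are then linear combinations of the $b(R)$ signals entering $R$. So the rows $u_\alpha$ with $t(\alpha)\in R$ span a space of dimension at most $b(R)$. By transposition, the columns $v_\alpha$ with $h(\alpha)\in R'$ span a space of dimension at most $c(R')$. Their products span at most $b(R)c(R')$ dimensions, and Theorem \ref{thm:LH} gives the last claim.
\end{proof}

Some slack is needed for a converse, as a pattern of the type found in \cite{HPYW} shows.

\smallskip
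\begin{example}\label{ex:gap}
Give a subsystem $p_0$ exactly $3d$ excitations, and join it to each of $p_1,p_2$ by $2d$ links in each direction. Build $q_0,q_1,q_2$ in the same way, with measurements. Put $4d^2$ unknown edges from $p_i$ to $q_i$ for $i=1,2$. This network is separable, reciprocal and $2d$-connected, and it satisfies \eqref{eq:cut}. The columns of $K$ lie in two spaces $V_i\otimes U_i$, where the $U_i$ and $V_i$ are $2d$-dimensional subspaces of $\mathbb C^{3d}$. These two spaces share at least $d^2$ dimensions, so $\rank K\le7d^2<m_\circ$.
\end{example}

\smallskip
Without reciprocity, the gap is polynomial.

\smallskip
\begin{proposition}\label{prop:dir}
For each $k\ge6$ there is a $k$-connected separable multiport network with $\Theta(k^5)$ nodes that is not generically locally identifiable, although $m(R,R')\le\frac{5}{2k}b(R)c(R')$ for all $R,R'$.
\end{proposition}

\smallskip
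\begin{proof}
For each cell of a $k\times k$ array, take a source subsystem with $k$ excitations and a sink subsystem with $k$ measurements. For each pair $Q=\{(i,j),(i',j')\}$ with $i\ne i'$ and $j\ne j'$, put $Q^*=\{(i,j'),(i',j)\}$. Add a subsystem $p_Q$ receiving $k$ links from each source in $Q$, and a subsystem $q_Q$ sending $k$ links to each sink in $Q^*$. Put $5k$ unknown edges from $p_Q$ to $q_Q$. The network is $k$-connected and has $\Theta(k^5)$ nodes.

A source reaches a sink only if their cells are distinct and share a row or a column. Hence $F$ has at most $2k^4(k-1)$ nonzero entries. This is less than $m_\circ=\frac52k^3(k-1)^2$.

Now let $x$ be the number of cells covered by the $Q$ with $p_Q\in R$, and $y$ the number covered by the $Q^*$ with $q_Q\in R'$. Each covered cell contributes at least $k$ excitations or links, so $b(R)\ge kx$. Likewise $c(R')\ge ky$. As $Q\mapsto Q^*$ is injective,
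\[
m(R,R')\le5k\min\Big\{\tbinom x2,\tbinom y2\Big\}\le\tfrac52kxy .
\]
\end{proof}

\subsection{A Criterion for Global Identifiability}

The next proposition certifies generic global identifiability from a single value of $G$. It does not require separability.

\smallskip
\begin{proposition}\label{prop:global}
A multiport network is generically globally identifiable if the following hold at some $G$.
\begin{enumerate}[(P1)]
\item The map $M_G$ is injective.
\item For any three distinct unknown edges, $\omega_\alpha\omega_{\alpha'}\omega_{\alpha''}$ is a linear combination of the $3\times3$ minors of $M_G(\omega)$.
\item For each $\alpha$, the rows $u_z$, with $z$ an input of $t(\alpha)$, span a space of dimension at least three.
\end{enumerate}
\end{proposition}

\smallskip
\begin{proof}
By the Cauchy--Binet formula, every $3\times3$ minor of $M_G(\omega)$ is a linear combination of the monomials in (P2), with coefficients rational in $G$. Condition (P2) says that this coefficient matrix has full column rank. All three conditions therefore hold generically.

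Suppose that the conclusion fails. The pairs $(G,\tilde G)$ with $\tilde G\ne G$, $\tilde G^\bullet=G^\bullet$ and $F(\tilde G)=F(G)$ form a locally closed algebraic set. One of its components projects dominantly onto the first factor. By generic smoothness, this projection is a submersion on a dense open part of the component. We can thus choose $\tilde G$ as a holomorphic function of $G$ on a nonempty open set on which (P1)--(P3) hold and all $G_\alpha\ne0$. Tildes will denote quantities evaluated at $\tilde G$.

Let $W$ be the image of $M_G$. Differentiating $F(G)=F(\tilde G)$ with respect to the unknown entries of $G$ gives $W\subseteq\tilde W$. Since $\dim W=m_\circ\ge\dim\tilde W$, we have $W=\tilde W$.

Fix $\alpha$. The node $x_\alpha$ is not measured and its only outgoing edge is $\alpha$, so $v_{x_\alpha}=G_\alpha v_\alpha$. Differentiate with respect to the known entry from an input $z$ of $t(\alpha)$ to $x_\alpha$. By \eqref{eq:der},
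\begin{equation}\label{eq:ranktwo}
G_\alpha v_\alpha u_z-\tilde G_\alpha\tilde v_\alpha\tilde u_z\in W .
\end{equation}
Let $E\subseteq W$ be the span of these matrices as $z$ varies. Every matrix in $E$ has rank at most two. By (P2), it equals $M_G(\omega)$ for an $\omega$ with at most two nonzero entries. A linear space of such vectors has dimension at most two, so $\dim E\le2$.

If $v_\alpha$ were not a multiple of $\tilde v_\alpha$, some row vector $\xi$ would satisfy $\xi v_\alpha=1$ and $\xi\tilde v_\alpha=0$. Then $\xi E$ would contain every $u_z$, contradicting (P3). Since $v_\alpha\ne0$ by (P1), we get $\tilde v_\alpha=\gamma_\alpha v_\alpha$ with $\gamma_\alpha\ne0$.

Finally, the identity $\tilde T-T=\tilde T(\tilde G-G)T$ gives
\[
0=F(\tilde G)-F(G)=\sum_\alpha\gamma_\alpha(\tilde G_\alpha-G_\alpha)v_\alpha u_\alpha .
\]
By (P1), $\tilde G=G$, which is a contradiction.
\end{proof}

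\section{RANDOM ASSIGNATIONS}\label{sec:routing}

In this section the network is reciprocal and $\lambda$-connected, with all $t(\alpha)\in\mathcal V_B$ and all $h(\alpha)\in\mathcal V_C$. We set known entries to $0$ or $1$ so that each unknown edge receives one excitation, chosen at random. Two unknown edges will rarely receive the same one, unless they lie together behind a small cut.

Let $\Gamma_B$ be the undirected multigraph on $\mathcal V_B$ and an extra vertex $o$. Group the links into opposite pairs and put one edge for each pair. Add one edge from $o$ to $p$ for each excited input of $p$. The cut around $R\subseteq\mathcal V_B$ has $b(R)$ edges, so $\Gamma_B$ is $\lambda$-edge-connected. It has at most $n$ vertices and $n$ edges.

Define $\Gamma_C$ in the same way from $\mathcal V_C$ and the measurements. A pair of links that appears in both graphs is regarded as the same edge. We argue in $\Gamma_B$, and the arguments for $\Gamma_C$ follow by transposition.

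\subsection{A Hierarchy of Cuts}

Write $e(X,Y)$ for the number of edges between disjoint vertex sets, $\bar X$ for the complement of $X$, and $\partial X=e(X,\bar X)$.

\smallskip
\begin{definition}
A \emph{hierarchy} is a rooted tree of vertex sets, called \emph{clusters}. The root contains all vertices and the leaves are the singletons. The children of a cluster $s$ partition it and have size at most $\frac23|s|$. For a non-leaf cluster $s$ and $X\subseteq s$, put
\[
\mu_s(X)=\sum_{P\text{ child of }s}e(X\cap P,\bar P).
\]
The hierarchy has \emph{quality} $A\ge1$ if, for all such $s$ and $X$,
\begin{equation}\label{eq:quality}
\min\{\mu_s(X),\mu_s(s\setminus X)\}\le A\,e(X,s\setminus X).
\end{equation}
\end{definition}

\smallskip
The next lemma is a cut version of the decomposition of \cite{Racke,BKR}. We include a proof, following the argument of \cite{BKR}.

\smallskip
\begin{lemma}\label{lem:hier}
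There is a hierarchy of quality $60\ell$.
\end{lemma}

\smallskip
\begin{proof}
Put $A_0=10\ell$. Call a set $P$ \emph{good} if $e(X,\bar P)\le A_0\,e(X,P\setminus X)$ for every $X\subseteq P$ with $|X|\le\frac34|P|$. Singletons and the whole vertex set are good.

We first show that any set $U$ has a partition into good sets with $\sum_P\partial P\le2\partial U$. Start from $\{U\}$. While some part $P$ is not good, split it along a violating set $X$. Consider the potential
\[
\sum_P\partial P\,\big(1+\ell^{-1}\log_2|P|\big),
\]
which starts at no more than $2\partial U$. In a split, the new boundary edges add at most $4e(X,P\setminus X)$. The edges from $X$ to $\bar P$ lose at least $0.4\,e(X,\bar P)/\ell$, which is larger. The potential thus decreases, and the claim follows.

Now let $s$ be good, with $|s|\ge2$. Among its partitions into good sets of size at most $\frac23|s|$, take as its children one that minimizes $\sum_P\partial P$. Let $X\subseteq s$ with $|X|\le|s|/2$, and put $f=e(X,s\setminus X)$.

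Let $U$ be the union of the children $P$ with $|P\cap X|>\frac34|P|$. Then $|U|\le\frac23|s|$. The symmetric difference $X\triangle U$ contains at most three quarters of each child. As the children are good,
\[
\mu_s(X\triangle U)\le A_0\sum_Pe(P\cap X,P\setminus X)\le A_0f .
\]
As $s$ is good, $\partial X\le(1+A_0)f$. An edge leaving $U$ either leaves $X$ or is counted in $\mu_s(X\triangle U)$, so $\partial U\le(1+2A_0)f$. By minimality and the first part of the proof, $\mu_s(U)\le2\partial U$. Hence
\[
\mu_s(X)\le\mu_s(U)+A_0f\le(2+5A_0)f\le60\ell f .
\]
Applying this construction recursively gives the hierarchy.
\end{proof}

Fix hierarchies of quality $A$ in $\Gamma_B$ and $\Gamma_C$. Their depth is at most $2\ell$. Each non-root cluster $s$ of $\Gamma_B$ corresponds to the tree edge joining it to its parent. Let $R_s$ be whichever of $s$ and $\bar s$ avoids $o$, so that $b(R_s)=\partial s$.

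Let $\mathcal R_B$ be the list of the sets $R_s$, and define $\mathcal R_C$ similarly. A subsystem $p$ lies in $R_s$ exactly when this tree edge is on the path from $\{o\}$ to $\{p\}$. So $p$ lies in at most $4\ell$ members of each list.

\subsection{Colouring the Edges}

Suppose that some edges are \emph{marked}. The \emph{terminals} of a non-root cluster $s$ are the marked edges leaving $s$, each placed at its endpoint in $s$. The \emph{slots} of a non-leaf cluster are the terminals of its children, together with a separate copy of its own terminals. Each marked edge gives a cluster either zero or two slots.

\smallskip
\begin{lemma}\label{lem:colour}
Let $D$ be a positive integer and $\lambda\ge\kappa_1AD\ell$, with $\kappa_1$ a large enough constant. The edges can be coloured with $D$ colours, and some of them marked, so that in both $\Gamma_B$ and $\Gamma_C$:
\begin{enumerate}[(i)]
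\item each non-root cluster $s$ has at least $\partial s/(16AD)$ terminals;
\item for each non-leaf cluster $s$ and each colour, any two disjoint sets of slots of equal size can be matched by edge-disjoint paths of that colour inside $s$.
\end{enumerate}
\end{lemma}

\smallskip
\begin{proof}
Colour each edge uniformly at random and mark it with probability $1/(8AD)$, all independently. By the Chernoff bound, (i) fails for a given cluster with probability at most $\exp(-\lambda/(64AD))$.

Consider a cut $(X,s\setminus X)$ of a cluster, with $f$ edges. By \eqref{eq:quality} we may assume $\mu_s(X)\le Af$. Then
\[
\lambda\le\partial X\le f+\mu_s(X)\le2Af .
\]
So the graph induced on $s$ has edge connectivity at least $\lambda'=\lambda/(2A)$.

Except with probability $(D+1)e^{-f/(24D)}$, each colour has at least $f/(2D)$ edges in this cut, and at most $f/(4D)$ of the edges counted by $\mu_s(X)$ are marked. In that event $X$ contains at most $f/(2D)$ slots.

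For each integer $j\ge1$, the graph induced on $s$ has at most $n^{2j+2}$ cuts of size at most $(j+1)\lambda'$ \cite{KS}. There are at most $4n$ clusters in all, and $D\le\lambda\le n$. The total failure probability is therefore at most
\[
4ne^{-\lambda/(64AD)}+8n^2\sum_{j\ge1}n^{2j+2}e^{-j\lambda/(48AD)},
\]
which is less than one for large $\kappa_1$.

Fix an outcome with no failure. When two sets of slots of equal size are to be matched, the net demand across a cut is at most the number of slots on either side of it. Each colour has at least that many edges in the cut, so (ii) follows from the integral max-flow min-cut theorem.
\end{proof}

\subsection{Distributing the Excitations}

We fix such a colouring and move \emph{labels} between slots. A label can be copied from one slot to another along a path. Each edge may be used at most once in each direction.

\smallskip
\begin{lemma}\label{lem:mix}
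Suppose that $w\ge1$ slots of a non-leaf cluster $s$ hold distinct labels. Using $O(\ell^2)$ colours inside $s$, these labels can be distributed at random to all slots of $s$, so that any two distinct slots receive the same label with probability at most $4/w$.
\end{lemma}

\smallskip
\begin{proof}
Let $N\le2n$ be the number of slots, which is even. Each round below uses a new colour.

\emph{Copying.} By Lemma \ref{lem:colour}(ii), one round can double the number of labelled slots, or fill the remaining ones if there are fewer of them. After $O(\ell)$ rounds every slot is labelled, and each label occurs at most $2N/w$ times.

\emph{Mixing.} In each further round we split the slots into two halves and match these by Lemma \ref{lem:colour}(ii). Each matched pair then exchanges its labels with probability $1/2$, independently. An exchange uses the path in both directions.

We choose the halves as in \cite{KRV}. Let $P_i\in\mathbb R^N$ be the distribution of the slot from which the content of slot $i$ originated at the start of mixing, minus the uniform distribution. Put $\psi=\sum_i\|P_i\|^2$, so that $\psi<N$ initially. We always have $\sum_iP_i=0$. A round averages the vectors of matched slots, and so lowers $\psi$ by $\frac12\sum\|P_i-P_j\|^2$, summed over the matched pairs.

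Let $z$ be a standard Gaussian vector and $a_i=\langle P_i,z\rangle$. By the Paley--Zygmund inequality, $\sum a_i^2\ge\psi/2$ with probability at least $1/12$. By the Gaussian tail bound, $(a_i-a_j)^2\le O(\ell)\|P_i-P_j\|^2$ for all $i,j$ with probability greater than $11/12$. Fix a $z$ with both properties, and split the slots at a median $a_*$ of the $a_i$. For any matching between the halves,
\[
\sum_{\text{pairs}}(a_i-a_j)^2\ge\sum_i(a_i-a_*)^2\ge\sum_ia_i^2\ge\psi/2 .
\]
Thus $\psi$ shrinks by a factor $1-\Omega(1/\ell)$ in each round. After $O(\ell^2)$ rounds, $\psi\le N^{-2}$. Every origin then has probability at most $2/N$, so a given slot holds a given label with probability at most $4/w$.

\emph{Correlations.} The matchings do not depend on the outcomes of the exchanges. Fix a label, and let $\eta_i$ indicate that slot $i$ holds it. As in the symmetric exclusion process \cite{Liggett}, $\Cov(\eta_i,\eta_j)\le0$ for all $i\ne j$. Indeed, this is true at the start of mixing. A random exchange of $i$ and $j$ averages their covariances with any third slot. It also preserves $\mathbb E[\eta_i\eta_j]$, and does not decrease $\mathbb E[\eta_i]\mathbb E[\eta_j]$.

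Hence $\mathbb E[\eta_i\eta_j]\le(4/w)\mathbb E[\eta_i]$ at the end. Summing over the labels proves the lemma.
\end{proof}

\begin{proposition}\label{prop:assign}
Reserve $O(\ell^3)$ colours. Using only links and excited nodes of these colours, known entries can be set to $0$ or $1$ at random, without creating a cycle, so that each node $x_\alpha$ carries exactly one excitation $\sigma_B(\alpha)$. For $\alpha\ne\alpha'$,
\begin{equation}\label{eq:collision}
\Pr[\sigma_B(\alpha)=\sigma_B(\alpha')]\le\sum_{\substack{R\in\mathcal R_B\\ t(\alpha),t(\alpha')\in R}}\frac{64AD}{b(R)} .
\end{equation}
\end{proposition}

\smallskip
\begin{proof}
Orient the hierarchy away from the leaf $\{o\}$, and give distinct labels to the terminals of that leaf. Visit the non-leaf clusters in the order of this orientation. At each one, the terminals of the incoming tree edge are already labelled. Apply Lemma \ref{lem:mix} to them, treating their labels as distinct. This labels the terminals of all outgoing tree edges. Finally, each $\alpha$ takes the label of a uniformly random terminal of the leaf $\{t(\alpha)\}$. All these random choices are independent.

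Clusters at the same depth in the original hierarchy are disjoint and can share colours. So $O(\ell^3)$ colours suffice.

Trace the labels of $\alpha$ and $\alpha'$ back towards $\{o\}$. They are equal only if the two traces meet at a terminal of a tree edge $s$ with $t(\alpha),t(\alpha')\in R_s$. Given that they have not met earlier, they meet there with probability at most $4/w$, where $w$ is the number of terminals of $s$. By Lemma \ref{lem:colour}(i), $4/w\le64AD/b(R_s)$. This proves \eqref{eq:collision} for the labels.

It remains to realize the labels by signals. A label that leaves $o$ along an edge is carried by the corresponding excited node, whatever its earlier history. A label that leaves a subsystem along a link arrived there on some input. We set the entry from that input to that link to $1$. We do the same for the output $x_\alpha$ and the label taken by $\alpha$. All other entries are $0$.

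Each link is used at most once and copies an input used earlier. So there is no cycle, and each used link carries one excitation. Each excited node carries only one label. Equal excitations therefore imply equal labels, which proves \eqref{eq:collision}.
\end{proof}

By transposition, we also obtain a random measurement $\sigma_C(\alpha)$, which is the only one reached from $y_\alpha$. It satisfies \eqref{eq:collision} with $\mathcal R_C$, $h$ and $c$ in place of $\mathcal R_B$, $t$ and $b$.

\section{CUT CHARACTERIZATION}

We now combine several random assignations to obtain the value of $G$ required by Proposition \ref{prop:global}.

\smallskip
\begin{proposition}\label{prop:core}
Consider a network as in Section \ref{sec:routing}, with at most $n$ nodes and with hierarchies of quality $A$. Let $\lambda\ge\kappa_2A\ell^5$, with $\kappa_2$ a large enough constant. If the inequality in \eqref{eq:slack} holds for all $R\in\mathcal R_B$ and $R'\in\mathcal R_C$, then (P1)--(P3) hold at some $G$.
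\end{proposition}

\smallskip
\begin{proof}
Draw $3\ell$ pairs of assignations $(\sigma_B^\nu,\sigma_C^\nu)$ independently, using disjoint sets of colours for all $6\ell$ assignations. This requires $D=O(\ell^4)$ colours. For large $\kappa_2$, Lemma \ref{lem:colour} applies and
\[
\theta:=\frac{4\ell\cdot64AD}{\lambda}\le\frac1{14}.
\]

Let $S$ be a nonempty set of at most three unknown edges. Say that a pair $(\sigma_B,\sigma_C)$ \emph{isolates} $S$ if both maps are injective on $S$, and no $\alpha'\notin S$ satisfies both $\sigma_B(\alpha')\in\sigma_B(S)$ and $\sigma_C(\alpha')\in\sigma_C(S)$.

By \eqref{eq:collision} and $\lambda$-connectivity, injectivity fails with probability at most $6\theta$. Now fix $\alpha_1,\alpha_2\in S$, possibly equal. Since $\sigma_B$ and $\sigma_C$ are independent, the expected number of $\alpha'\notin S$ with $\sigma_B(\alpha')=\sigma_B(\alpha_1)$ and $\sigma_C(\alpha')=\sigma_C(\alpha_2)$ is at most
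\[
(64AD)^2\sum_{\substack{R\in\mathcal R_B\\R\ni t(\alpha_1)}}\ \sum_{\substack{R'\in\mathcal R_C\\R'\ni h(\alpha_2)}}\frac{m(R,R')}{b(R)c(R')}\le\theta^2 .
\]
So one pair fails to isolate $S$ with probability at most $6\theta+9\theta^2<1/2$. There are fewer than $n^3\le2^{3\ell}$ sets $S$. Hence, for some outcome, every $S$ is isolated by at least one of the $3\ell$ pairs.

Define $G$ by giving the value $1$ to all entries set to $1$ by one of these assignations. Give the value $0$ to all other entries, including the unknown ones. The assignations use disjoint sets of links, excited nodes and measured nodes, so they do not interfere and $G$ is nilpotent. The row $u_\alpha$ is the indicator vector of the $3\ell$ excitations $\sigma_B^\nu(\alpha)$. The column $v_\alpha$ is the indicator vector of the $3\ell$ measurements $\sigma_C^\nu(\alpha)$.

If pair $\nu$ isolates $S$, the submatrix of $M_G(\omega)$ with rows $\sigma_C^\nu(S)$ and columns $\sigma_B^\nu(S)$ is diagonal, with entries $\omega_\alpha$ for $\alpha\in S$. Sets of size one give (P1), and sets of size three give (P2). Finally, $3\ell\ge3$ inputs of $t(\alpha)$ carry distinct excitations, which gives (P3).
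\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Consider a reciprocal $\lambda$-connected multiport network with $n$ nodes, where $\lambda=\kappa\lceil\log_2n\rceil^6$.
\begin{enumerate}[(i)]
\item If $m(R,R')\le b(R)c(R')/\lambda^2$ for all $R,R'$, then the network is generically globally identifiable.
\item If the network is separable or has internal unknowns, and $m(R,R')>b(R)c(R')$ for some $R,R'$, then it is generically not even locally identifiable.
\end{enumerate}
\end{theorem}

\smallskip
\begin{proof}
Part (ii) is Proposition \ref{prop:nec}. For (i), note that $b(\mathcal V\setminus\mathcal V_B)=0=c(\mathcal V\setminus\mathcal V_C)$. The hypothesis thus forces $t(\alpha)\in\mathcal V_B$ and $h(\alpha)\in\mathcal V_C$ for all $\alpha$. Take $A=60\ell$ by Lemma \ref{lem:hier}, and apply Propositions \ref{prop:core} and \ref{prop:global}.
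\end{proof}

Cuts also give the number of identifiable degrees of freedom, up to a polylogarithmic factor. Say that a pair $(R,R')$ \emph{covers} the unknown edges counted by $m(R,R')$, at a cost $b(R)c(R')$. Let $\tau$ be the minimum, over all families of pairs, of the total cost plus the number of uncovered unknown edges.

\smallskip
\begin{corollary}
Let a network as in Theorem \ref{thm:main} be separable or have internal unknowns. Then, generically,
\[
\tau/O(\log^{14}n)\le\rank K\le\tau .
\]
\end{corollary}

\smallskip
\begin{proof}
The upper bound follows from Proposition \ref{prop:nec}. Unknown edges with $t(\alpha)\notin\mathcal V_B$ or $h(\alpha)\notin\mathcal V_C$ can be covered at no cost. Among the others, choose a maximal set $S$ whose counts $m_S(R,R')$ satisfy \eqref{eq:slack} on $\mathcal R_B\times\mathcal R_C$. Proposition \ref{prop:core}, applied with the other unknown edges removed, gives $\rank K\ge|S|$.

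By maximality, each remaining edge is covered by a pair in $\mathcal R_B\times\mathcal R_C$ with $m_S(R,R')+1>b(R)c(R')/\lambda^2\ge1$. Such a pair costs at most $2\lambda^2m_S(R,R')$. Each edge of $S$ is covered by at most $16\ell^2$ pairs, so $\tau\le(1+32\lambda^2\ell^2)|S|$.
\end{proof}

The approximate condition can be tested efficiently, at the price of a larger exponent.

\smallskip
\begin{corollary}
For some $\lambda=O(\log^8n)$, a polynomial-time algorithm does the following on reciprocal $\lambda$-connected multiport networks. It either certifies generic global identifiability, or returns sets $R,R'$ violating \eqref{eq:slack}.
\end{corollary}

\smallskip
\begin{proof}
The algorithm of \cite{BKR} computes in polynomial time a hierarchy with the following property. Inside each cluster $s$, the demands $\mu_s(\{x\})\mu_s(\{y\})/\mu_s(s)$ between all pairs of vertices can be routed with congestion $O(\log^3n)$. Comparing the demand across a cut with the size of the cut gives \eqref{eq:quality} with $A=O(\ell^3)$.

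Check \eqref{eq:slack} for $(\mathcal V\setminus\mathcal V_B,\mathcal V)$, for $(\mathcal V,\mathcal V\setminus\mathcal V_C)$, and for the $O(n^2)$ pairs in $\mathcal R_B\times\mathcal R_C$. If all checks pass, Propositions \ref{prop:core} and \ref{prop:global} apply.
\end{proof}

We end with two statements that need no separate connectivity assumption.

\smallskip
\begin{corollary}
Any reciprocal multiport network that satisfies \eqref{eq:cut} becomes generically globally identifiable when each link, excited node and measured node is replaced by $k$ parallel ones, for some $k=O(\log^6n)$.
\end{corollary}

\smallskip
\begin{proof}
The replacement multiplies $b$ and $c$ by $k$ and leaves $m$ unchanged. The new network is $k$-connected and has at most $kn$ nodes. Choose $k=O(\log^6n)$ with $k\ge\kappa\lceil\log_2(kn)\rceil^6$, and apply Theorem \ref{thm:main}.
\end{proof}

\begin{corollary}
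Consider a reciprocal multiport network with internal unknowns. Suppose that each subsystem has at least one unknown edge, and as many measurements as excitations. Put $m(R)=m(R,R)$, and let $\lambda$ be as in Theorem \ref{thm:main}. For generic global identifiability it is necessary that
\[
b(R)\ge\sqrt{m(R)}\quad\text{for all }R,
\]
and it is sufficient that $b(R)\ge\lambda\sqrt{m(R)}$ for all $R$.
\end{corollary}

\smallskip
\begin{proof}
Here $b=c$, so necessity is Proposition \ref{prop:nec}. The second inequality implies $\lambda$-connectivity, since $m(R)\ge1$ for nonempty $R$. It also implies \eqref{eq:slack}, because $m(R,R')=m(R\cap R')\le\sqrt{m(R)m(R')}$.
\end{proof}

Identifiability of these networks is thus governed by a two-dimensional isoperimetric inequality: the boundary of every region must be at least of the order of the square root of its content, up to the factor $\lambda$.

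\section{CONCLUSION}

For separable multiport networks that are reciprocal and polylogarithmically connected, the signed path counts of \cite{LH23} can be replaced by a condition on cuts, at the cost of a polylogarithmic factor. The sufficient condition extends to unknown edges in feedback loops, and it yields global identifiability there too. For fixed links, each inequality in \eqref{eq:slack} defines a convex set of excitation and measurement counts, which may be useful for allocating them.

The characterization is approximate. Example \ref{ex:gap} shows that the factor $\lambda^2$ cannot be replaced by one, and we do not know whether a constant would do. Proposition \ref{prop:dir} shows that reciprocity cannot be dropped. It remains open whether the connectivity assumption can be removed, and whether a similar estimate of $\rank K$ holds for bounded-degree reciprocal networks without the multiport structure.

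\end{document}
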